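# Sharp Lower Bounds for the Nonsmooth Newton-Type Method in Semidefinite Programming

Claude

*Autonomous unpublished manuscript*

**Abstract** The nonsmooth Newton's method for nonlinear semidefinite programming converges quadratically near a solution where all generalized Jacobians are nonsingular, even if $X-S$ has $p\geq1$ zero eigenvalues there. We show that this order need not hold uniformly over nearby problems. For every $p$ there is a strongly convex quadratic problem for which the worst case over arbitrarily small changes of the linear term is $p\log_2\log_2(1/\varepsilon)+O(1)$ steps. The coefficient $p$ is the largest possible for data with Lipschitz Hessians and local runs with a uniform linear rate. For quadratic minimization over $S^n_+$, with Hessian within $1/3$ of the identity and bounded linear term, the worst case has order $n\log(1+\log(1/\varepsilon)/n)$ when $n\ge3$ and $\varepsilon$ is small. The lower bound persists under arbitrary thresholding of eigenvalues. For the nearest correlation matrix problem of order $n\geq16$, the worst-case coefficient of $\log_2\log_2(1/\varepsilon)$ is at least $n/32$.

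**Key words** nonlinear semidefinite programming, nonsmooth Newton-type method, 4-tensor, uniform convergence, lower bound

We study the problem

$$\min_{X\in S^n} f(X)\quad\text{s.t.}\quad g(X)=0,\ X\succeq0, \tag{1}$$

where $S^n$, $n\ge2$, is the space of real symmetric matrices, and $f:S^n\to\mathbf R$ and $g:S^n\to\mathbf R^m$ have locally Lipschitz second derivatives. Let $P$ be the projection onto the positive semidefinite cone $S^n_+$. In the variable $Y=(X,\lambda,S)$, the KKT system reads

$$\Theta(Y)=\begin{pmatrix}Df(X)+Dg(X)^*\lambda-S\\ g(X)\\ P(X-S)-X\end{pmatrix}=0. \tag{2}$$

Vectors carry the Euclidean norm, matrices the Frobenius norm, and operators the induced norm. We write $(A\otimes B)W=\langle B,W\rangle A$, $x^+=\max(x,0)$, and $\mathbf 1$ for a vector of ones. The B-subdifferential and Clarke's generalized Jacobian are $\partial_B$ and $\partial_C$. Logarithms have base 2, and throughout

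$$0<\varepsilon\le 1/2,\qquad L=\log(1/\varepsilon).$$

Li and Sun [1] proved local quadratic convergence of Newton's method for (2) when the Hessian of the Lagrangian is positive semidefinite and two particular Newton matrices are nonsingular. These assumptions make all of $\partial_C\Theta$ nonsingular, and they put no limit on the number $p$ of zero eigenvalues of $X-S$. Results of this kind rest on [2,3]; see [4] for linear problems and [5] for the nearest correlation matrix. The papers [6,7] weaken the regularity assumption by correcting small eigenvalues.

These convergence theorems concern one fixed problem. Nonsingularity survives small changes of the data, so one may ask whether order two holds uniformly over nearby problems. Under strong regularity it does for the Josephy–Newton method, which solves a linearized generalized equation at each step [8]. For semismooth Newton methods, the mesh-independence theorem of [9] gives a uniform linear rate. We know of no earlier work that determines the uniform order for (2). The negative result in [10] is of a different kind, since it concerns projections that are not strongly semismooth.

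We prove the following.

* The uniform order can be exactly $2^{1/p}$ under the assumptions of [1], for every $p\geq1$ (Corollary 1). It cannot be lower for local runs with a uniform linear rate (Theorem 1).
* On the well-conditioned quadratic problems (9), the worst case has order $n\log(1+L/n)$ for $n\ge3$ and small $\varepsilon$. A wide class of modified 4-tensors improves this by at most a constant factor, even if they are chosen with knowledge of the solution (Theorems 2 and 4).
* The Newton method of [5], with exact unit steps, can need more than $\frac n{32}\lfloor\log\frac{L}{n\log n}\rfloor$ steps when $n\ge16$ and $L\ge2n\log n$ (Theorem 5).

In the examples, an eigenvalue of modulus $\mu$ at the solution contributes about $\min(\mu,e^2/\mu)$ to the next error, where $e$ is the present error. The quadratic phase therefore starts afresh at each eigenvalue scale.

## 1 Nonsmooth Newton's Method

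Let $Q=V\mathrm{Diag}(z)V^{\rm T}$ with $V=(v_1,\dots,v_n)$ orthogonal. A symmetric matrix $\Omega$ with entries in $[0,1]$ defines the 4-tensor

$$TW=V\big(\Omega\circ(V^{\rm T}WV)\big)V^{\rm T}, \tag{3}$$

where $\circ$ is the entrywise product. It is self-adjoint and satisfies $0\preceq T\preceq I$. We call $T$ *admissible at $Q$* if

$$\Omega_{ij}=\frac{z_i^++z_j^+}{|z_i|+|z_j|}\quad\text{whenever }(z_i,z_j)\ne(0,0).$$

Every element of $\partial_BP(Q)$ is admissible, and at a nonsingular $Q$ the only admissible tensor is $DP(Q)$ [11]. If $T$ is admissible at $Q$, then $TQ=P(Q)$, and $I-T$ is admissible at $-Q$.

Suppose that $Q$ is block diagonal with at most one singular block. Then an admissible $T$ acts on block diagonal matrices block by block, through tensors admissible at the blocks. Indeed, apart from its action on the kernel, $T$ is determined by the spectral projectors of $Q$. These are block diagonal, and the kernel lies in one block.

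Put $Q^k=X^k-S^k$. The Newton step linearizes the first two equations of (2) at $Y^k$. The third becomes $T^k(\Delta X-\Delta S)-\Delta X=X^k-P(Q^k)$, with $T^k\in\partial_BP(Q^k)$. Since $T^kQ^k=P(Q^k)$, this is the same as

$$X^{k+1}=T^kQ^{k+1}. \tag{4}$$

We first estimate the error of this linearization. For $d\geq0$ and $s>0$, define the nondecreasing functions

$$\phi_s(d)=\min(s,d^2/s),\qquad \psi_s(d)=\begin{cases}s,&d\ge s,\\0,&d<s,\end{cases}$$

and let $\phi_0=\psi_0=0$.

**Proposition 1** Let $A,Q\in S^n$, let $T$ be admissible at $Q$, and put $d=\|Q-A\|$ and $R=P(A)-TA$. Let $\sigma_1\ge\dots\ge\sigma_n$ be the moduli of the eigenvalues of $A$, and let $\tau_j=(\sum_{i\ge j}\sigma_i^2)^{1/2}$. Then $\|R\|\le\min(d,\|A\|)$ and

$$\|R\|\le6\max\{\phi_{\tau_1}(d),\dots,\phi_{\tau_{n-1}}(d),\psi_{\tau_n}(d)\}. \tag{5}$$

The bound $\|R\|\le d$ is known; see [12]. The proof of (5) uses the classical expression of a remainder through second divided differences, as in [13]. Gap-independent first-order bounds for $P$ appear in [14].

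**Proof** Write $|A|=2P(A)-A$. The maps $2P-I$ and $2T-I$ are nonexpansive, and

$$2R=|A|-(2T-I)A=|A|-|Q|+(2T-I)(Q-A).$$

This gives the first assertion.

Let $A=\sum_la_lu_lu_l^{\rm T}$ be a spectral decomposition with $|a_l|=\sigma_l$. Put

$$c_{il}=v_i^{\rm T}u_l,\qquad d_{il}=v_i^{\rm T}(Q-A)u_l=(z_i-a_l)c_{il},\qquad \Gamma_{ij}=\sum_l|d_{il}d_{jl}|.$$

Then $\|\Gamma\|\le d^2$, and

$$R_{ij}:=v_i^{\rm T}Rv_j=\sum_l(a_l^+-\Omega_{ij}a_l)c_{il}c_{jl}. \tag{6}$$

Fix $s>0$, and suppose first that $\max(|z_i|,|z_j|)\ge s/2$. Let $\chi(a)=z_i^++\Omega_{ij}(a-z_i)$. We have $\chi(0)=0$ if $i=j$, and $\sum_lc_{il}c_{jl}=0$ if $i\ne j$. Hence $\Omega_{ij}a_l$ may be replaced by $\chi(a_l)$ in (6). Moreover,

$$|a^+-\chi(a)|\le\frac{|a-z_i||a-z_j|}{\max(|z_i|,|z_j|)}.$$

To see this, note that the left side is $(-a)^+$ if $z_i,z_j\ge0$, and $a^+$ if $z_i,z_j\le0$. If $z_i>0>z_j$, it is $z_i|a-z_j|/(z_i-z_j)$ for $a\le0$ and $|z_j||a-z_i|/(z_i-z_j)$ for $a\ge0$. The remaining case is symmetric. Thus $|R_{ij}|\le2\Gamma_{ij}/s$.

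Suppose next that $|z_i|,|z_j|<s/2$. If $|a_l|\ge s$, then $|c_{il}|\le2|d_{il}|/|a_l|$, and likewise for $j$. These terms contribute at most $4\Gamma_{ij}/s$ to (6). The other terms form the $(i,j)$ entry of $P(A')-TA'$, where $A'=\sum_{|a_l|<s}a_lu_lu_l^{\rm T}$. By the first assertion,

$$\|R\|\le4d^2/s+\|A'\|. \tag{7}$$

We now distinguish three ranges of $d$. If $d\ge\tau_1$, then (5) follows from $\|R\|\le\|A\|=\tau_1$.

Let $\tau_{j+1}\le d<\tau_j$ with $j<n$. If $\tau_j\le2d$, then $\|R\|\le d\le2d^2/\tau_j$. Otherwise $\sigma_j^2\ge\frac34\tau_j^2$, and (7) with $s=\sigma_j$ gives $\|R\|\le5d^2/\tau_j+\tau_{j+1}$. Both bounds imply (5).

Finally let $d<\tau_n=\sigma_n$, and take $s=\sigma_{n-1}\ge\tau_{n-1}/\sqrt2$. If $d\ge s/2$, then $\|R\|\le2d^2/s$. Otherwise Weyl's inequality shows that at most one $z_i$ has modulus below $s/2$, and that it has the sign of $a_n$. For this $i$ we have $a_n^+-\Omega_{ii}a_n=0$, so the term $\|A'\|$ can be omitted from (7). In both cases $\|R\|\le6d^2/\tau_{n-1}$. ∎

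**Algorithm 1** (Nonsmooth Newton's method)

(S.0) Given $Y^0$ and $\varepsilon$, put $k=0$.

(S.1) Terminate if $\|\Theta(Y^k)\|\le\varepsilon$.

(S.2) Take any $T^k\in\partial_BP(Q^k)$.

(S.3) Compute $Y^{k+1}$ from (4) and the linearizations of the first two equations of (2). Increase $k$ by one and return to (S.1).

In [1], the part of $\Omega$ belonging to the zero eigenvalues is a 0–1 matrix. Our results hold for every choice in (S.2), so they cover that version. We also consider a much larger family of methods.

**Algorithm 2** (Free weights) Proceed as in Algorithm 1, but let $T^k$ be the tensor (3) at $Q^k$ with $\Omega_{ij}=\omega_k(z_i,z_j)$. Here $\omega_k:\mathbf R^2\to[0,1]$ is any symmetric function such that

$$\omega_k(x,x')^2\le\omega_k(x',x')\quad\text{for all }x,x'<0.$$

The function $\omega_k$ may depend on the data, the earlier iterates and the solution itself. The tensor is determined by $\omega_k$ and the spectral projectors of $Q^k$, so it also acts block by block.

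For quadratic $f$ and affine $g$, Algorithm 2 includes the correction used in [6], with exact linear solves and arbitrary thresholds $\delta_k$. There the eigenvalues of modulus at most $\delta_k$ are set to zero, and the Newton step is taken with all weights on the zero block equal to 0 or all equal to 1. A weight between two negative eigenvalues is then nonzero only if both were set to zero and the value 1 was chosen. Hence the condition on $\omega_k$ holds.

## 2 Convergence Analysis

**Definition 1** A family of runs has *uniform order* $r>1$ if the largest number of steps taken by its members is $\log_rL+O(1)$ as $\varepsilon\to0$.

For the upper bounds we use a uniform linear rate: for some integer $l_0\ge1$,

$$e_{k+l}\le e_k/2\quad\text{for all }k\ge0,\ l\ge l_0. \tag{8}$$

Some assumption of this kind is needed. The method can cycle on a strictly convex quadratic program with sign constraints [15]. Placing that program on the diagonal and scaling its linear term towards zero gives cycles arbitrarily close to a regular solution.

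**Lemma 1** Let $1\le\nu\le\nu'$, let $1\ge s_1\ge\dots\ge s_\nu\ge0$, and let $s_{\nu+1},\dots,s_{\nu'}\ge0$. Let $\rho$ be the maximum of the functions $\phi_{s_j}$ for $j\le\nu$ and $\psi_{s_j}$ for $j>\nu$. Suppose that a nonnegative sequence satisfies (8) and $e_{k+1}\le M\rho(e_k)$, where $M\ge1$. Then the number of $k$ with $e_k\ge\varepsilon$ is at most

$$\nu\log(1+L/\nu)+\nu'l_0(5+2\log M).$$

**Proof** We count only indices with $e_k\ge\varepsilon$. By (8), each interval $[s_j/(2M),2Ms_j]$ contains $e_k$ for at most $l_0(3+2\log M)$ of them.

Let $e_k$ lie outside all these intervals. Then $M\rho(e_k)\le e_k$. Since $\rho$ is nondecreasing, induction gives $e_l\le M\rho(e_k)$ for every $l>k$. One of two cases holds.

(a) $\rho(e_k)=s_j<e_k$ for some $j$. Then $e_k>2Ms_j$, and all later terms are at most $Ms_j$. So this case occurs at most once for each $j$.

(b) $\rho(e_k)=e_k^2/s_j$, where $j$ is the largest index not exceeding $\nu$ with $s_j>e_k$. Put $\hat s_j=\max(s_j,\varepsilon)$ for $j\le\nu$, $\hat s_{\nu+1}=\varepsilon$, and $L_j=\log(\hat s_j/\hat s_{j+1})$. The number $\log(s_j/(Me_k))$ lies in $(1,L_j]$, and it at least doubles between two occurrences with the same $j$. So there are at most $1+\log(1+L_j)$ occurrences.

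Since $\sum_jL_j\le L$, concavity of the logarithm completes the proof. ∎

**Theorem 1** Let $\Theta(Y^*)=0$, let all elements of $\partial_C\Theta(Y^*)$ be nonsingular, and let $X^*-S^*$ have exactly $p\ge1$ zero eigenvalues. There are a ball $\mathcal U$ about $Y^*$ and $\delta>0$ with the following properties. For $\|C\|\le\delta$, problem (1) with objective $f-\langle C,\cdot\rangle$ has exactly one KKT point $Y_C$ in $\mathcal U$. If a run of Algorithm 1 on this problem stays in $\mathcal U$, and $e_k=\|Y^k-Y_C\|$ satisfies (8), then it takes at most

$$p\log L+O(1)$$

steps. The constant depends only on $f$, $g$, $Y^*$ and $l_0$.

**Proof** The perturbed system is $\Theta(Y)=(C,0,0)$. By Clarke's theorem [16], a Lipschitz map whose generalized Jacobian at a point is nonsingular has a Lipschitz local inverse. This gives $Y_C$. By upper semicontinuity of $\partial_C\Theta$, the Newton matrices have uniformly bounded inverses on a small ball $\mathcal U$.

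Put $A=X_C-S_C$. Substituting $Y_C$ into the linearized system leaves a defect $O(e_k^2)$ in the first two equations and $P(A)-T^kA$ in (4). Hence

$$e_{k+1}=O\big(e_k^2+\|P(A)-T^kA\|\big).$$

Shrink $\mathcal U$ and $\delta$ so that $2e_k\le1$, the numbers $\tau_j$ of $A$ are bounded away from zero for $j\le n-p$, and $\tau_{n-p+1}\le1$. We have $\|Q^k-A\|\le2e_k$. In (5), the terms with $j\le n-p$ are therefore $O(e_k^2)=O(\phi_1(2e_k))$.

Thus Lemma 1 applies to the sequence $2e_k$, with $\nu=p$, $\nu'=p+1$, the scales $1,\tau_{n-p+1},\dots,\tau_n$, and $M$ independent of $C$. The residual is $O(e_k)$, so the assertion follows. ∎

If the cone is $\mathbf R^n_+$, the $i$th entry of the remainder is bounded by $\psi_{|a_i|}(d)$. The same proof with $\nu=1$ then gives $\log L+O(1)$, however many constraints fail strict complementarity. So the loss of order shown below does not occur for this cone.

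For $0<\kappa\le1/3$, let $\mathcal Q(n,\kappa)$ be the class of problems

$$\min_{X\succeq0}\ \tfrac12\langle X,(I-E)X\rangle-\langle C,X\rangle,\qquad E=E^*,\ \|E\|\le\kappa,\ \|C\|\le\tfrac12. \tag{9}$$

We always start from $X^0=0$, $S^0=-C$. Since $I-ET$ is invertible for $0\preceq T\preceq I$, both algorithms are well defined and all elements of $\partial_C\Theta$ are nonsingular. In particular, the assumptions of [1] hold.

The solution is $X=P(A)$, where $A$ is the unique solution of $A=EP(A)+C$, and $\|A\|\le3/4$. Every iterate satisfies $Q^k=EX^k+C$. Put $W_k=A-Q^k=E(P(A)-X^k)$ and $R_k=P(A)-T^kA$. By (4),

$$W_0=EP(A),\qquad W_{k+1}=E(R_k+T^kW_{k+1}). \tag{10}$$

Also $\|W_k\|\le\kappa\|P(A)-X^k\|\le\kappa(\|W_k\|+\|\Theta(Y^k)\|)$. Hence, for both algorithms,

$$\|W_k\|\le\min\{\|\Theta(Y^k)\|,\ \|X^k-P(A)\|\}. \tag{11}$$

**Theorem 2** On every problem in $\mathcal Q(n,\kappa)$, Algorithm 1 satisfies $\|W_{k+1}\|\le\|W_k\|/2$. Its number of steps is at most

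$$\min\Big\{L+1,\ (n-1)\log\Big(1+\frac L{n-1}\Big)+10n\Big\}\le11n\log\Big(1+\frac Ln\Big).$$

**Proof** By (10) and Proposition 1, $\|W_{k+1}\|\le\|R_k\|/2\le\|W_k\|/2$. This contraction argument is the one in [12]. Proposition 1 also gives

$$\|\Theta(Y^{k+1})\|=\|P(Q^{k+1})-T^kQ^{k+1}\|\le\|Q^{k+1}-Q^k\|\le\tfrac32\|W_k\|.$$

Since $\|W_0\|\le1/4$, at most $L+1$ steps are taken. Moreover, the algorithm stops at most two steps after $\|W_k\|<\varepsilon$. The second bound now follows from (5) and Lemma 1 with $\nu=n-1$, $\nu'=n$, $s_j=\tau_j$, $M=3$ and $l_0=1$. For the last inequality, use the first bound if $L\le n$ and the second if $L\ge n$. ∎

## 3 Lower Bounds

All our examples use the following counting lemma.

**Lemma 2** Let $0<\theta\le1/2$, let $\nu,h\ge1$ be integers, and put

$$\zeta=\theta^{2^{h+1}},\qquad \mu_j=\zeta^{j-1}/8\quad(1\le j\le\nu). \tag{12}$$

Suppose that positive numbers $t_j^k$ satisfy $t_1^0\ge\theta\mu_1$ and

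$$t_i^{k+1}\ge\theta\,\phi_{\mu_j}(t_j^k)\quad\text{for }i\in\{j,j+1\},\ i\le\nu.$$

Then $\max_jt_j^k>\zeta^\nu/8$ for $0\le k\le\nu h$.

**Proof** Suppose that $t_j^k\ge\theta\mu_j$. For $0<x\le1$ we have $\phi_{\mu_j}(x\mu_j)=x^2\mu_j$. Induction gives $t_j^{k+l}\ge\theta^{2^{l+1}-1}\mu_j$, and the same bound holds for $t_{j+1}^{k+l}$ if $l\ge1$ and $j<\nu$.

For $l\le h$ this bound exceeds $\zeta\mu_j\ge\zeta^\nu/8$. For $l=h$ it gives $t_{j+1}^{k+h}\ge\theta\mu_{j+1}$. Apply this successively with $k=(j-1)h$, $j=1,\dots,\nu$. ∎

A single sequence $t^k$ is covered by taking $t_j^k=t^k$ for all $j$.

**Theorem 3** Fix $n\ge2$ and $0<\kappa\le1/3$. As $\varepsilon\to0$, the largest number of steps of Algorithm 1 on $\mathcal Q(n,\kappa)$ is $(n-1)\log L+O(1)$.

**Proof** The upper bound is Theorem 2. For the lower bound, use (12) with $\nu=n-1$ and $\theta=\kappa/(4n^3)$. Define

$$B=\mathbf 1\mathbf 1^{\rm T}/n,\quad E=\kappa B\otimes B,\quad A=\mathrm{Diag}(\mu_1,\dots,\mu_{n-1},0),\quad C=A-EA.$$

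Since $\|A\|\le1/4$, this problem lies in $\mathcal Q(n,\kappa)$. By (10), $W_k=t^kB$, where $t^0\ge\kappa\mu_1/n$ and

$$t^{k+1}=\frac{\kappa\langle B,R_k\rangle}{1-\kappa\langle B,T^kB\rangle}. \tag{13}$$

Suppose that $t=t^k>0$, and put $Z=-Q^k=tB-A$. The off-diagonal entries of $Z$ are positive. By the Perron–Frobenius theorem, its largest eigenvalue $z$ has a nonnegative unit eigenvector $v$. We have $t/n=Z_{nn}\le z\le t$, and for $j<n$,

$$(z+\mu_j)v_j=\frac tn\sum_iv_i\ge\frac tn.$$

The tensor $T'=I-T^k$ is admissible at $Z$, and $R_k=T'A$. Therefore

$$t\langle B,R_k\rangle=\langle Z+A,T'A\rangle\ge\langle P(Z),A\rangle\ge z\mu_jv_j^2\ge\frac{t^3\mu_j}{n^3(t+\mu_j)^2}\ge\frac{t\,\phi_{\mu_j}(t)}{4n^3}.$$

The denominator in (13) lies in $(0,1]$, so $t^{k+1}\ge\theta\phi_{\mu_j}(t^k)>0$ for all $j<n$. By Lemma 2 and (11), more than $\nu h$ steps are needed whenever

$$L\ge3+\nu2^{h+1}\log(1/\theta). \tag{14}$$

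The largest $h$ satisfying (14) is $\log L-O(1)$. ∎

**Corollary 1** For every $p\ge1$ there is a problem (9) of order $n=p+1$, with linear term $C^*$, at whose solution $X-S$ has exactly $p$ zero eigenvalues and which has the following property. For every $0<\delta\le1/4$, the runs of Algorithm 1 with $\|C-C^*\|\le\delta$ have uniform order $2^{1/p}$. Moreover, the coefficient $p$ in Theorem 1 cannot be decreased.

**Proof** In the preceding proof, $E$ does not depend on $h$. As $h\to\infty$, the matrix $A$ tends to $A^*=\mathrm{Diag}(1/8,0,\dots,0)$ and $C$ tends to $C^*=A^*-EA^*$, which has norm at most $1/6$. Together with Theorem 2, this proves the first assertion.

For the second, let $e_k$ be the distance from $Y^k$ to the KKT point. Since $P(A)-X^{k+1}=R_k+T^kW_{k+1}$, we have $e_{k+1}\le\frac52\|W_k\|$. Also $\|W_k\|\le\sqrt2e_k$. Hence (8) holds with $l_0=4$. For large $h$, deleting a bounded number of initial steps leaves a run inside any prescribed ball about the limiting solution. ∎

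We next show that changing the weights of the 4-tensor as in Algorithm 2 does not remove the growth in $n$. Put

$$J=\begin{pmatrix}1&0&0\\0&0&0\\0&0&-1\end{pmatrix},\qquad K=\frac1{\sqrt2}\begin{pmatrix}0&1&0\\1&0&1\\0&1&0\end{pmatrix},\qquad F=I+K.$$

**Lemma 3** For $\mu,t>0$, the matrix $\mu J-tF$ is nonsingular. Every tensor $T$ allowed there by Algorithm 1 or 2 satisfies

$$\langle F,P(\mu J)-T(\mu J)\rangle\ge\phi_\mu(t)/8.$$

**Proof** Put $r=\sqrt{\mu^2+t^2}$, $c=\mu/r$ and $s=t/r$. The matrix

$$V=\begin{pmatrix}(1+c)/2&s/\sqrt2&(1-c)/2\\-s/\sqrt2&c&s/\sqrt2\\(1-c)/2&-s/\sqrt2&(1+c)/2\end{pmatrix}$$

is orthogonal, with $V^{\rm T}JV=cJ+sK$ and $V^{\rm T}KV=cK-sJ$. Thus $V$ diagonalizes $\mu J-tF$, and the eigenvalues are $r-t>0$, $-t$ and $-r-t$. The last two are negative, so $\Omega_{23}^2\le\Omega_{33}$ in both algorithms. It follows that

$$\begin{aligned}\langle F,TJ\rangle&=c(1-s)\Omega_{11}-c(1+s)\Omega_{33}+cs(\Omega_{12}+\Omega_{23})\\&\le c+c(s\Omega_{23}-\Omega_{23}^2)\le c+s^2/4.\end{aligned}$$

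Since $\langle F,P(J)\rangle=1$ and $1-c\ge s^2/2$, the quantity in the lemma is at least $\mu s^2/4\ge\phi_\mu(t)/8$. ∎

**Theorem 4** For each $0<\kappa\le1/3$ there are $c_\kappa,\varepsilon_\kappa>0$ such that the following holds. For all $n\ge3$ and $\varepsilon\le\varepsilon_\kappa$, there is a problem in $\mathcal Q(n,\kappa)$ on which every run of Algorithm 1 or Algorithm 2 takes more than

$$c_\kappa\,n\log(1+L/n)$$

steps. For fixed $n$ and $\varepsilon\to0$, these runs take at least $\lfloor n/3\rfloor\log L-O(1)$ steps.

**Proof** Let $1\le\nu\le n/3$, $\eta=\kappa/15$ and $\theta=\eta/8$, and define $\mu_j$ by (12). Let $A$ be block diagonal with blocks $\mu_1J,\dots,\mu_\nu J$, followed by a zero block of order $n-3\nu$. Let $F_j$ equal $F$ in block $j$ and zero elsewhere. Define

$$E=\eta\sum_{|i-j|\le1}F_i\otimes F_j,\qquad C=A-EP(A).$$

Since $\|F\|^2=5$ and $\|A\|\le1/4$, this problem lies in $\mathcal Q(n,\kappa)$.

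By (10), $W_k=\sum_jt_j^kF_j$. Let $N$ be the $\nu\times\nu$ matrix with $N_{ij}=1$ for $|i-j|\le1$ and zero entries elsewhere. Then $t^0=\eta N(\mu_1,\dots,\mu_\nu)^{\rm T}$ is positive, and $t_1^0\ge\theta\mu_1$.

Suppose that $t^k$ is positive. The first $\nu$ blocks of $Q^k$ are the nonsingular matrices $\mu_jJ-t_j^kF$, so $T^k$ acts block by block. Equation (10) becomes

$$t^{k+1}=\eta N(b+\Gamma t^{k+1}),\qquad b_j=\langle F_j,R_k\rangle,\quad\Gamma=\mathrm{Diag}(\langle F_j,T^kF_j\rangle).$$

Lemma 3 gives $b_j\ge\phi_{\mu_j}(t_j^k)/8>0$. The matrix $\eta N\Gamma$ is entrywise nonnegative, with row sums at most $\kappa<1$. Its Neumann series therefore gives $t^{k+1}\ge\eta Nb$ entrywise. Hence Lemma 2 applies, and by (11) more than $\nu h$ steps are needed under condition (14).

Put $L'=(L-3)/(2\log(1/\theta))$, and choose $\varepsilon_\kappa$ so that $L'\ge2$. Condition (14) says that $\nu2^h\le L'$. Take

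$$\nu=\min(\lfloor n/3\rfloor,\lfloor L'/2\rfloor),\qquad h=\lfloor\log(L'/\nu)\rfloor\ge1.$$

If $\nu=\lfloor n/3\rfloor$, then $\nu\ge n/5$ and $h\ge\frac13\log(1+L'/\nu)$. Otherwise $\nu h\ge L'/4$. In both cases $\nu h\ge\frac n{15}\log(1+L'/n)$. The ratio $L'/L$ is bounded below in terms of $\kappa$, so concavity of the logarithm gives the first assertion. The second follows from the same choice of $\nu$ and $h$. ∎

By Theorems 2 and 4, no choice of weights in Algorithm 2 improves the worst case of Algorithm 1 on this class by more than a factor depending on $\kappa$. By (11), the lower bounds also hold if accuracy is measured by the primal error.

Finally, consider the nearest correlation matrix problem

$$\min\ \tfrac12\|X-G\|^2\quad\text{s.t.}\quad\mathrm{diag}\,X=\mathbf 1,\ X\succeq0, \tag{15}$$

where $\mathrm{diag}\,G=\mathbf 1$. From $Y^0=(G,0,0)$, Algorithm 1 gives

$$Q^k=G-\mathrm{Diag}\,\lambda^k,\qquad\mathrm{diag}(T^kQ^{k+1})=\mathbf 1.$$

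This is the method of [5] with exact unit steps.

The step is unique whenever $P(Q^k)$ has a positive diagonal. Indeed, $\Omega_{ij}>0$ when $z_i>0$. So $\langle\mathrm{Diag}\,w,T^k\mathrm{Diag}\,w\rangle=0$ implies $(\mathrm{Diag}\,w)P(Q^k)=0$, and hence $w=0$. The same argument at the solution recovers the known fact [5] that all generalized Jacobians are nonsingular there.

**Lemma 4** Let $\mu>0$, and let $y\in\mathbf R^2$ satisfy $y_1>0$ and $|y_2|\le\frac35y_1$. Let $T$ be admissible at $Z=\mathrm{Diag}\,y-\mu\mathbf 1\mathbf 1^{\rm T}$, and put $b=\mathrm{diag}\,T(\mu\mathbf 1\mathbf 1^{\rm T})$. Then

$$|b_2|\le b_1,\qquad b_1\ge\phi_\mu(y_1)/200.$$

**Proof** Put $v=(y_1-y_2)/2\ge y_1/5$, $r=\sqrt{\mu^2+v^2}$, $c=\mu/r$ and $s=v/r$. The eigenvalues of $Z$ are $z_{1,2}=(y_1+y_2)/2-\mu\pm r$, and $z_1>0$.

If $z_2>0$, then $b=(\mu,\mu)$ and both claims hold. If $z_2<0$, then $\mathrm{diag}\,P(Z)=\frac{z_1}2(1+s,1-s)$. Since $b=-\mu\,\partial_\mu\,\mathrm{diag}\,P(Z)$, we obtain

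$$2b_{1,2}=\mu(1-c)(1\pm s)\pm z_1sc^2.$$

Hence $|b_2|\le b_1$ and $b_1\ge\mu s^2/4\ge\phi_\mu(v)/8\ge\phi_\mu(y_1)/200$. If $z_2=0$, only $\Omega_{22}$ is free, and $b$ is a convex combination of the two expressions just found. ∎

**Theorem 5** Let $n\ge16$ and $L\ge2n\log n$. There is $G\in S^n$, with unit diagonal and spectral norm at most 5, for which Algorithm 1 on (15), started at $(G,0,0)$, has the following properties. Every step is well defined and at least halves the error in $\lambda$. The number of steps exceeds

$$\frac n{32}\Big\lfloor\log\frac L{n\log n}\Big\rfloor.$$

**Proof** It suffices to treat $n=16\nu$, with $\nu$ a power of two, and to prove the bound with $n/16$ in place of $n/32$. For other $n$, take the largest power of two below $n$ and append an identity block to $G$. This does not affect the iteration.

Use (12) with $h=\lfloor\log(L/(n\log n))\rfloor$ and $\theta=1/(800\nu)$. Define $8\nu$ matrices of order two by

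$$A_j=\begin{cases}-\mu_j\mathbf 1\mathbf 1^{\rm T},&1\le j\le\nu,\\ \mathrm{Diag}(4,8/7),&\nu<j\le3\nu,\\ \mathrm{Diag}(-1,8/7),&3\nu<j\le8\nu.\end{cases}$$

Let $H$ be a Hadamard matrix of order $8\nu$, scaled to be orthogonal. Let $U$ be the orthogonal matrix with blocks $H_{ij}I_2$. For $y\in\mathbf R^2$ put

$$Q(y)=U\,\mathrm{blockdiag}(A_j+\mathrm{Diag}\,y)\,U^{\rm T}=Q(0)+\mathrm{Diag}(y,\dots,y).$$

Every diagonal block of $U\,\mathrm{blockdiag}(Z_j)\,U^{\rm T}$ is the mean of the $Z_j$. It follows that $P(Q(0))$ has unit diagonal. So does $G=Q(y^0)$, where

$$y^0=(5/8+\xi,\ \xi),\qquad\xi=\frac1{8\nu}\sum_j\mu_j\le\frac1{32}.$$

The spectral norm of $G$ is at most 5, and the solution of (15) corresponds to $y=0$.

We show by induction that $Q^k=Q(y^k)$, where

$$\|y^k\|<1,\qquad y_1^k>0,\qquad|y_2^k|\le\tfrac35y_1^k. \tag{16}$$

This holds for $k=0$. Assume it for some $k$. The diagonal entries of the blocks with $j>\nu$ keep their signs. Hence $P(Q^k)$ has a positive diagonal, and the step is unique. For $j\le\nu$, the determinant of block $j$ is $y_1^ky_2^k-\mu_j(y_1^k+y_2^k)$, which vanishes for at most one $j$. So, in the basis $U$, the tensor $T^k$ acts through admissible tensors $T_j$ on the blocks.

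The equation $\mathrm{diag}(T^kQ(y))=\mathbf 1$ for $y=y^{k+1}$ is therefore

$$\big(\mathrm{Diag}(2\nu,7\nu)+\Gamma\big)y=b, \tag{17}$$

where

$$\Gamma w=\sum_{j\le\nu}\mathrm{diag}\,T_j(\mathrm{Diag}\,w),\qquad b=\sum_{j\le\nu}\mathrm{diag}\,T_j(\mu_j\mathbf 1\mathbf 1^{\rm T}).$$

We have $0\preceq\Gamma\preceq\nu I$. Thus (17) is solvable, and $|\Gamma_{12}|\le\nu/2$. Since $T_j(\mu_j\mathbf 1\mathbf 1^{\rm T})=P(A_j)-T_jA_j$, Proposition 1 gives $\|b\|\le\nu\|y^k\|$. Hence $\|y\|\le\|y^k\|/2$, which is the asserted halving.

By Lemma 4, $|b_2|\le b_1$. The two rows of (17) give

$$b_1\le3\nu|y_1|+\tfrac\nu2|y_2|,\qquad7\nu|y_2|\le b_1+\tfrac\nu2|y_1|.$$

Thus $|y_2|\le\frac7{13}|y_1|\le\frac35|y_1|$. Since $b_1>0$, the first row now gives $y_1>0$ and $b_1\le4\nu y_1$. This proves (16) for $k+1$. By Lemma 4 it also gives

$$y_1^{k+1}\ge\theta\,\phi_{\mu_j}(y_1^k)\quad\text{for all }j\le\nu.$$

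Finally, $X^k$ has unit diagonal, so

$$\|\Theta(Y^k)\|\ge P(Q^k)_{11}-1\ge\frac{2\nu(4+y_1^k)}{8\nu}-1=\frac{y_1^k}4.$$

By Lemma 2, the residual exceeds $\zeta^\nu/32$ for $k\le\nu h$. This number is at least $\varepsilon$, because for $n\ge16$

$$\log(32/\zeta^\nu)=5+\tfrac n8\,2^h\log(50n)\le2^hn\log n\le L.\qquad∎$$

## 4 Conclusion

Under the assumptions of [1], quadratic convergence need not be uniform in the data. For local runs with a uniform linear rate, the worst uniform order near a solution with $p\ge1$ zero eigenvalues is exactly $2^{1/p}$. The coefficient of $\log\log(1/\varepsilon)$ also grows at least linearly in $n$ for the free-weight methods of Algorithm 2 and for Newton's method on the nearest correlation matrix problem.

These are worst-case bounds, in exact arithmetic, for the stated algorithms. They do not apply to methods that solve a semidefinite subproblem at each step. We have not determined whether the coefficients $\lfloor n/3\rfloor$ in Theorem 4 and $n/32$ in Theorem 5 are the best possible.

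## [References]

[1] Li C, Sun W. A nonsmooth Newton-type method for nonlinear semidefinite programming[J]. Journal of Nanjing Normal University: Natural Science, 2008, 31(2): 1-7.

[2] Qi L. Convergence analysis of some algorithms for solving nonsmooth equations[J]. Mathematics of Operations Research, 1993, 18: 227-244.

[3] Sun D, Sun J. Semismooth matrix-valued functions[J]. Mathematics of Operations Research, 2002, 27: 150-169.

[4] Chan Z X, Sun D. Constraint nondegeneracy, strong regularity, and nonsingularity in semidefinite programming[J]. SIAM Journal on Optimization, 2008, 19: 370-396.

[5] Qi H, Sun D. A quadratically convergent Newton method for computing the nearest correlation matrix[J]. SIAM Journal on Matrix Analysis and Applications, 2006, 28: 360-385.

[6] Feng F, Ding C, Li X. A quadratically convergent semismooth Newton method for nonlinear semidefinite programming without generalized Jacobian regularity[J/OL]. arXiv:2402.13814.

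[7] Bao C, Ding C, Feng F, Li J. Stratification for nonlinear semidefinite programming[J/OL]. arXiv:2601.08362.

[8] Dontchev A L, Rockafellar R T. Newton's method for generalized equations: a sequential implicit function theorem[J]. Mathematical Programming, 2010, 123: 139-159.

[9] Hintermüller M, Ulbrich M. A mesh-independence result for semismooth Newton methods[J]. Mathematical Programming, 2004, 101: 151-184.

[10] Chen R, Ma J, Sun D. On the p-order semismoothness of the metric projection onto slices of the positive semidefinite cone[J/OL]. arXiv:2509.03977.

[11] Malick J, Sendov H S. Clarke generalized Jacobian of the projection onto the cone of positive semidefinite matrices[J]. Set-Valued Analysis, 2006, 14: 273-293.

[12] Armijo N F, Bello-Cruz Y, Haeser G. A semi-smooth Newton method for general projection equations applied to the nearest correlation matrix problem[J/OL]. arXiv preprint, 2024.

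[13] Peller V V. Multiple operator integrals and higher operator derivatives[J]. Journal of Functional Analysis, 2006, 233: 515-544.

[14] Goulart P J, Nakatsukasa Y, Rontsis N. Accuracy of approximate projection to the semidefinite cone[J/OL]. arXiv:1908.01606.

[15] Curtis F E, Han Z, Robinson D P. A globally convergent primal-dual active-set framework for large-scale convex quadratic optimization[J]. Computational Optimization and Applications, 2015, 60: 311-341.

[16] Clarke F H. On the inverse function theorem[J]. Pacific Journal of Mathematics, 1976, 64: 97-102.
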